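# Homogeneous and homothetic cost functionals for free material design problems

Claude

*Autonomous unpublished manuscript*

**Summary** We consider the lower semi-continuity of $\int_\Omega\phi(A)\,dx$ under H-convergence of symmetric conductivity matrices. In dimension two, let $\ell$ be continuous, positive, isotropic, non-decreasing and homogeneous of degree one, and let $\varphi$ be continuous, non-decreasing and non-constant. We prove that $\phi=\varphi\circ\ell$ gives a lower semi-continuous functional, for all ellipticity bounds, if and only if a certain exponent $p(\ell)\in[1,\infty]$ is finite and $t\mapsto\varphi(t^{1/p(\ell)})$ is convex. The exponent is computed from simple laminates, and the trace and the determinant give its two extreme values. In every dimension $n\ge2$, a continuous integrand of degree one gives lower semi-continuity exactly when it is convex and non-decreasing, whereas non-convex examples exist in each degree $p>1$.

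**Key words** H-convergence, free material design, laminates, Burkholder function

## 1. Introduction

This paper is concerned with cost functionals

$$\Phi(A)=\int_\Omega\phi(A(x))\,dx, \tag{1}$$

where $A$ is a field of conductivity matrices on a bounded domain $\Omega\subset\mathbb R^n$, $n\ge 2$. We call $\phi$ *admissible* when $\Phi$ is lower semi-continuous for the H-topology (precise definitions are in Section 2).

Barbarosie and Lopes [1, Theorem 4] proved that $\varphi(\operatorname{tr}A)$, with $\varphi$ continuous and non-decreasing, is admissible if and only if $\varphi$ is convex. They also ruled out non-constant differentiable functions of $\det A$ [1, Theorem 5]. They asked for an admissible integrand which is not convex, and left open the role of subadditivity.

We replace the trace by a general *gauge*, that is, a continuous, positive, non-decreasing function $\ell$, homogeneous of degree one. All integrands are continuous. We obtain the following results.

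– For $n=2$, an isotropic non-decreasing integrand, homogeneous of degree $p>1$, is admissible for given ellipticity bounds if and only if $\phi(\operatorname{diag}(1/x,y))$ is convex in $(x,y)$ within those bounds (Theorem 4).

– For $n=2$ and every isotropic gauge $\ell$, we determine all non-decreasing $\varphi$ such that $\varphi\circ\ell$ is admissible for all ellipticity bounds (Theorem 5, the main result). The answer depends only on an exponent $p(\ell)$, and every value in $[1,\infty]$ occurs.

– For $n\ge2$, an integrand of degree one, isotropic or not, is admissible if and only if it is convex and non-decreasing (Theorem 6). In each degree $p>1$ there are non-convex admissible integrands (Theorem 8).

– For $n\ge2$ and given ellipticity bounds, the theorem on the trace is one member of a family of characterizations, none of which assumes monotonicity (Theorem 9).

For instance, in the plane and for $m\ge0$, the cost $\operatorname{tr}(A^2)+m\det A$ is admissible for all ellipticity bounds exactly when $m\le2\sqrt3$. It is convex only when $m\le2$.

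Cabib and Dal Maso [2] obtained an abstract integral representation for the relaxation of such functionals. For rotation invariant *sets* of planar conductivities, where volume fractions play no role, laminates were shown to suffice by Francfort and Milton [3]. Our planar results rely on the quasiconvexity of Burkholder's function, recently established in [4]. Assuming that property, Guerra and Kristensen [5] had proved that non-negative, isotropic, homogeneous, rank-one convex integrands on $\mathbb R^{2\times2}$ are quasiconvex at conformal matrices. In the present setting this corresponds to isotropic H-limits, while we must treat all H-limits.

We do not obtain an explicit criterion for every isotropic planar integrand, nor for $\varphi\circ\ell$ with a general non-convex gauge when $n\ge3$. For general non-decreasing integrands we have only the implicit criterion of Theorem 2.

## 2. Setting of the problem

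Let $M_s^+$ be the cone of symmetric positive definite $n\times n$ matrices. For $0<\alpha<\beta$, put $M_s^{\alpha,\beta}=\{A\in M_s^+:\alpha I\le A\le\beta I\}$, and let $\mathcal M_s^{\alpha,\beta}(\Omega)$ be the set of measurable fields with values in $M_s^{\alpha,\beta}$.

A continuous function $\phi$ is *admissible on* $M_s^{\alpha,\beta}$ if

$$A_\varepsilon\xrightarrow{H}A\ \text{ in }\mathcal M_s^{\alpha,\beta}(\Omega)\quad\Longrightarrow\quad\Phi(A)\le\liminf\Phi(A_\varepsilon).$$

It is *admissible on* $M_s^+$ if this holds for all $0<\alpha<\beta$. The background results that we use are gathered in Section 7.

We say that $\phi$ is

– *isotropic* if $\phi(QAQ^t)=\phi(A)$ for all orthogonal $Q$;

– *non-decreasing* if $A\le B$ implies $\phi(A)\le\phi(B)$;

– *homogeneous of degree $p$* if $\phi(rA)=r^p\phi(A)$ for all $r>0$.

When $n=2$ we write $\phi(a,b)$ for $\phi(\operatorname{diag}(a,b))$.

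A matrix field is *solenoidal* if its columns are divergence free. The mean of a periodic field is denoted by $\langle\cdot\rangle$. A continuous $V:\mathbb R^{n\times n}\to\mathbb R$ is *div-quasiconvex* if $V(\langle J\rangle)\le\langle V(J)\rangle$ for all smooth periodic solenoidal fields $J$. We write $J:E=\operatorname{tr}(J^tE)$, $|J|^2=J:J$, and

$$e(A,J)=\operatorname{tr}(J^tA^{-1}J).$$

To a degree $p>1$ we always associate $q=2p/(p+1)\in\,]1,2[$.

## 3. Basic properties

Necessary conditions come from laminates, as in [1].

**Lemma 1** Let $\phi$ be admissible on $M_s^{\alpha,\beta}$.

(a) If $A^*$ is the homogenized matrix of a periodic field or a laminate $A$ with values in $M_s^{\alpha,\beta}$, then $\phi(A^*)\le\langle\phi(A)\rangle$.

(b) $\phi$ is convex on each segment $[A_0,A_1]\subset M_s^{\alpha,\beta}$ with $\det(A_1-A_0)=0$.

(c) The function $(x,y_2,\dots,y_n)\mapsto\phi(\operatorname{diag}(1/x,y_2,\dots,y_n))$ is convex on $[1/\beta,1/\alpha]\times[\alpha,\beta]^{n-1}$.

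*Proof:* For (a), test the definition on $A(x/\varepsilon)$. Then apply the lamination formula (10), with $\xi\in\ker(A_1-A_0)$ for (b) and with $\xi=e_1$ for (c). $\square$

Sufficient conditions will come from duality. Minimizing out the material variable goes back to Kohn and Strang [6], and Milton [7] related sets of tensors to quasiconvexity in a similar way. We need the following version for costs.

**Theorem 2** Let $\phi$ be continuous and non-decreasing on $M_s^{\alpha,\beta}$, and set
$$W(J)=\min_{A\in M_s^{\alpha,\beta}}\{\phi(A)+e(A,J)\}.$$
The following are equivalent.

(i) $\phi$ is admissible on $M_s^{\alpha,\beta}$.

(ii) $\phi$ is a convex function of $A^{-1}$, and $W$ is div-quasiconvex.

(iii) For each $A_0$ in a dense subset of $M_s^{\alpha,\beta}$ there are a div-quasiconvex $V\le W$ and a matrix $J_0$ such that $V(J_0)=\phi(A_0)+e(A_0,J_0)$.

When they hold, $A_\varepsilon\xrightarrow{H}A$ and $\phi(A_\varepsilon)\overset{\star}{\rightharpoonup}\bar\phi$ imply $\bar\phi\ge\phi(A)$ a.e.

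*Proof:* (i)⇒(ii). The homogenized matrix of a laminate dominates the harmonic mean of its phases. Monotonicity and Lemma 1(a) therefore give convexity in $A^{-1}$.

Let $J$ be smooth, periodic and solenoidal, and let $\delta>0$. Choose a piecewise constant periodic $A$, with values in $M_s^{\alpha,\beta}$, such that $\phi(A)+e(A,J)\le W(J)+\delta$. By Lemma 1(a) and Theorem 11(a),
$$W(\langle J\rangle)\le\phi(A^*)+e(A^*,\langle J\rangle)\le\langle\phi(A)+e(A,J)\rangle\le\langle W(J)\rangle+\delta.$$

(ii)⇒(iii). Let $A_0$ be an interior point. The function $C\mapsto\phi(C^{-1})$ is convex and non-increasing, so it has a subgradient $-S$ at $A_0^{-1}$, with $S\ge0$. Take $V=W$ and $J_0=S^{1/2}$.

(iii)⇒(i). Choose pairs $(V_k,J_k)$ corresponding to a countable dense set of matrices, and put $\phi_k(A)=V_k(J_k)-e(A,J_k)$. Then $\sup_k\phi_k\le\phi$, with equality on a dense set. As a function of $A^{-1}$, this supremum is finite, convex and lower semi-continuous. Hence it is continuous in the interior of its domain and along closed segments. It follows that $\sup_k\phi_k=\phi$ everywhere.

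Suppose $A_\varepsilon\xrightarrow{H}A$ and $\phi(A_\varepsilon)\overset{\star}{\rightharpoonup}\bar\phi$. Fix $k$ and a ball $\omega\subset\Omega$. Let $w_\varepsilon\in H_0^1(\omega)^n$ be such that
$$J^\varepsilon=A_\varepsilon(A^{-1}J_k+\nabla w_\varepsilon)$$
is solenoidal, the columns of $\nabla w_\varepsilon$ being the gradients of the components. The sequence $w_\varepsilon$ is bounded. By Theorem 11(c), if $w_\varepsilon\rightharpoonup w$ along a subsequence, then $J^\varepsilon\rightharpoonup J_k+A\nabla w$. This field is solenoidal, so $w=0$. Thus $J^\varepsilon\rightharpoonup J_k$ in $L^2(\omega)$, and
$$\int_\omega e(A_\varepsilon,J^\varepsilon)=\int_\omega J^\varepsilon:A^{-1}J_k\longrightarrow\int_\omega e(A,J_k).$$

The function $\tilde V=\max\{V_k,\min\phi\}$ is div-quasiconvex and bounded below, and $\tilde V\le W\le C(1+|J|^2)$. Since $\phi(A_\varepsilon)\ge\tilde V(J^\varepsilon)-e(A_\varepsilon,J^\varepsilon)$, Theorem 12(a) yields
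$$\int_\omega\bar\phi\ge\int_\omega\phi_k(A).$$
As $\omega$ and $k$ are arbitrary, $\bar\phi\ge\phi(A)$ a.e. Applying this to a subsequence which realizes $\liminf\Phi(A_\varepsilon)$ proves (i). $\square$

**Corollary 3** Let $\phi$ be non-decreasing and admissible on $M_s^{\alpha,\beta}$. If $\varphi$ is continuous, convex and non-decreasing on the range of $\phi$, then $\varphi\circ\phi$ is admissible on $M_s^{\alpha,\beta}$.

*Proof:* With the notation above, $\liminf\int\varphi(\phi(A_\varepsilon))\ge\int\varphi(\bar\phi)\ge\int\varphi(\phi(A))$. $\square$

## 4. Semi-continuity of Φ in the plane

Throughout this section $n=2$. We first show that, for homogeneous isotropic non-decreasing costs, the laminates of diagonal matrices used in [1] are the only obstruction.

**Theorem 4** Let $\phi$ be continuous, isotropic and homogeneous of degree $p>1$ on $M_s^+$, and non-decreasing on $M_s^{\alpha,\beta}$. Then $\phi$ is admissible on $M_s^{\alpha,\beta}$ if and only if
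$$G(x,y)=\phi(1/x,y)$$
is convex on $[1/\beta,1/\alpha]\times[\alpha,\beta]$.

*Proof:* Necessity is Lemma 1(c). For sufficiency we verify condition (iii) of Theorem 2. By monotonicity, $\alpha^p\phi(I)\le\phi\le\beta^p\phi(I)$ on $M_s^{\alpha,\beta}$. So either $\phi$ vanishes on this set, or we may assume $\phi(I)=1$.

*Step 1. Supporting planes.* Homogeneity and isotropy read
$$G(x/r,ry)=r^pG(x,y),\qquad G(1/y,1/x)=G(x,y). \tag{2}$$
Every point of
$$D=\{(x,y):x,y>0,\ \alpha/\beta<xy<\beta/\alpha\}$$
is sent into the interior of the rectangle by one of the linear maps $(x,y)\mapsto(x/r,ry)$. Hence $G$ is locally convex on $D$, and its subgradients have the form $(-u,v)$ with $u,v\ge0$.

Call a segment *rising* if it has a direction vector with non-negative components. The product $xy$ is monotone along a rising segment in the positive quadrant. Therefore a rising segment with endpoints in $D$ lies in $D$, and $G$ is convex on it.

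Let $\gamma-ux+vy$ be a local supporting plane of $G$ at $(x_0,y_0)\in D$. Compare it with $G$ along the curve $(x_0/r,ry_0)$ and differentiate at $r=1$. This gives
$$pG(x_0,y_0)=ux_0+vy_0,\qquad p\gamma=(p+1)ux_0-(p-1)vy_0. \tag{3}$$
In particular, every subgradient $(-u,v)$ at $(1,1)$ satisfies $u+v=p$. By the second identity in (2), $(-v,u)$ is a subgradient there as well. Averaging, we find that $(-p/2,p/2)$ is a subgradient at $(1,1)$.

*Step 2. Inequalities for the coefficients.* Consider a point of $D$ of the form
$$(x_0,y_0)=(1,1)-s\,(p-1,p+1),\qquad s>0, \tag{4}$$
and a supporting plane $\gamma-ux+vy$ at this point. The function $G$ is convex on the rising segment from $(x_0,y_0)$ to $(1,1)$. Comparing values and slopes at its endpoints, we obtain
$$G(x_0,y_0)\ge1-ps=\frac{x_0+y_0}{2},\qquad (p+1)v-(p-1)u\le p. \tag{5}$$
From (3) and (5),
$$2(ux_0+vy_0)\ge p(x_0+y_0)\ge\big((p+1)v-(p-1)u\big)(x_0+y_0).$$
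The inequality between the outer terms is equivalent to
$$(u-v)\big((p+1)x_0+(p-1)y_0\big)\ge0.$$
Hence $u\ge v$, and $u>0$ because $G(x_0,y_0)>0$. By (4) we have $(p+1)x_0-(p-1)y_0=2$ and $y_0<1$. Using (3) once more,
$$p\gamma\ge2u\ge2\sqrt{uv},\qquad \sqrt v\,y_0\le\sqrt u. \tag{6}$$

*Step 3. The function $V$.* Let $\lambda_1\ge\lambda_2\ge0$ be the singular values of $J$, and define
$$V(J)=u^{-q/2}\big(\gamma\lambda_1^q+2\sqrt{uv}\,\lambda_1^{q-1}\lambda_2\big).$$
By (6), $V$ is a combination, with non-negative coefficients, of the convex function $\lambda_1^q$ and of $\lambda_1^q+p\lambda_1^{q-1}\lambda_2$. So $V$ is div-quasiconvex, by Theorem 13.

Let $A$ have eigenvalues $a\ge b$, with $a/b<\beta/\alpha$. The trace inequality for symmetric matrices gives $e(A,J)\ge\lambda_1^2/a+\lambda_2^2/b$. Define $r\ge0$ by $\lambda_1^2=ur^{p+1}$. Then
$$
\begin{aligned}
V(J)-e(A,J)&\le\gamma r^p-\frac{u}{a}r^{p+1}+2\sqrt v\,r^{(p-1)/2}\lambda_2-\frac{\lambda_2^2}{b}\\
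&\le\gamma r^p-\frac ua r^{p+1}+vb\,r^{p-1}=:f(r).
\end{aligned}\tag{7}
$$
Since $\gamma,u>0$, the function $f$ attains its maximum at some $\rho>0$. The equation $f'(\rho)=0$ says that the point $(\rho/a,b/\rho)\in D$ lies on the line
$$(p+1)ux-(p-1)vy=p\gamma.$$
By (3), so does $(x_0,y_0)$. The segment between the two points is rising, so the supporting plane stays below $G$ along it. Consequently,
$$f(\rho)=\rho^p\Big(\gamma-u\frac\rho a+v\frac b\rho\Big)\le\rho^pG(\rho/a,b/\rho)=\phi(A).$$
By continuity, $V(J)\le\phi(A)+e(A,J)$ for all $A\in M_s^{\alpha,\beta}$. In other words, $V\le W$.

*Step 4. Contact.* Put $A_0=\operatorname{diag}(1/x_0,y_0)$ and $J_0=\operatorname{diag}(\sqrt u,\sqrt v\,y_0)$. By (6), $\lambda_1(J_0)=\sqrt u$, and therefore
$$V(J_0)-e(A_0,J_0)=\gamma-ux_0+vy_0=\phi(A_0).$$
The equality persists for the pairs $(tQA_0Q^t,\ t^{(p+1)/2}QJ_0)$, with $t>0$ and $Q$ orthogonal. Along (4), the product $x_0y_0$ takes every value in $]\alpha/\beta,1[$. So we reach every interior point of $M_s^{\alpha,\beta}$ with distinct eigenvalues, and Theorem 2 applies. $\square$

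Let now $\ell$ be an isotropic gauge. Put $g(x,y)=\ell(1/x,y)$ and define the *critical exponent*
$$p(\ell)=\inf\{p>0:\ g^p\text{ is convex on }]0,\infty[^2\},\qquad\inf\emptyset=\infty. \tag{8}$$
Then $g^p$ is convex for every $p>p(\ell)$.

Note that $p(\ell)\ge1$. Indeed, suppose $g^p$ is convex for some $p<1$. The function $y\mapsto\ell(1,y)^p$ is convex, non-decreasing, and bounded by $\ell(I)^py^p$ for $y\ge1$, so it is constant. Then $\ell(a,b)=a\,\ell(I)$, which contradicts isotropy.

**Theorem 5** Let $n=2$, let $\ell$ be an isotropic gauge, and let $\varphi:\,]0,\infty[\,\to\mathbb R$ be continuous and non-decreasing. The following are equivalent.

(i) $\varphi\circ\ell$ is admissible on $M_s^+$.

(ii) $(x,y)\mapsto\varphi(\ell(1/x,y))$ is convex on $]0,\infty[^2$.

(iii) Either $\varphi$ is constant, or $p(\ell)<\infty$ and $t\mapsto\varphi(t^{1/p(\ell)})$ is convex.

*Proof:* (i)⇒(ii) is Lemma 1(c).

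(ii)⇒(iii). Since $g(x/r,ry)=rg(x,y)$, the function $\varphi(rg)$ is convex for each $r>0$. Put
$$\varphi_\delta(t)=\int\varphi(rt)\,\kappa_\delta(r)\,dr,$$
where $\kappa_\delta\ge0$ is a mollifier concentrating at $r=1$. Then $\varphi_\delta$ is smooth and non-decreasing, $\varphi_\delta\circ g$ is convex, and $\varphi_\delta\to\varphi$ pointwise. We claim that
$$t\varphi_\delta''(t)\ge(p-1)\varphi_\delta'(t)\qquad\text{for all }t>0\text{ and }0<p<p(\ell). \tag{9}$$

Suppose (9) fails at $t_0$. Then $\varphi_\delta'(t_0)>0$, since at a zero of the non-negative function $\varphi_\delta'$ both sides vanish. Thus $\chi(s)=\varphi_\delta(s^{1/p})$ is strictly increasing and concave near $t_0^p$, and its local inverse is increasing and convex. It follows that $g^p=\chi^{-1}(\varphi_\delta\circ g)$ is convex near each point where $g=t_0$. By scaling, $g^p$ is locally convex everywhere, hence convex. This contradicts $p<p(\ell)$.

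If $p(\ell)=\infty$, then (9) forces $\varphi_\delta'=0$. Otherwise (9) also holds for $p=p(\ell)$, which means that $\varphi_\delta(t^{1/p(\ell)})$ is convex. Let $\delta\to0$.

(iii)⇒(i). We may assume $p(\ell)<\infty$. By Theorem 4, $\ell^p$ is admissible on $M_s^+$ for each $p>p(\ell)$. As $p\searrow p(\ell)$, the convergence is uniform on every $M_s^{\alpha,\beta}$, so $\ell^{p(\ell)}$ is admissible too. Corollary 3 completes the proof. $\square$

## 5. Semi-continuity of Φ in any dimension

A cost proportional to the amount of material is homogeneous of degree one. For such costs, the sufficient condition of [1, Corollary 3] is also necessary. A related phenomenon for rank-one convex functions was found by Kirchheim and Kristensen [8].

**Theorem 6** Let $n\ge2$ and let $\phi$ be continuous and homogeneous of degree one on $M_s^+$. Then $\phi$ is admissible on $M_s^{\alpha,\beta}$ if and only if it is convex and non-decreasing on $M_s^{\alpha,\beta}$. In particular, if $\phi$ is admissible on $M_s^+$, then it is subadditive.

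*Proof:* Every continuous, convex, non-decreasing integrand is admissible [1, Corollary 3].

Conversely, let $A_0,A_1$ be close to an interior point of $M_s^{\alpha,\beta}$, and let $r$ be an eigenvalue of $A_1^{-1}A_0$. It is real and close to $1$, so $rA_1\in M_s^{\alpha,\beta}$. Moreover, $rA_1-A_0$ is singular. For $\theta\in[0,1]$, the matrix $(1-\theta)A_0+\theta A_1$ is a positive multiple of a point of $[A_0,rA_1]$. Lemma 1(b) and homogeneity give
$$\phi((1-\theta)A_0+\theta A_1)\le(1-\theta)\phi(A_0)+\frac\theta r\phi(rA_1)=(1-\theta)\phi(A_0)+\theta\phi(A_1).$$
So $\phi$ is locally convex in the interior, and hence convex on $M_s^{\alpha,\beta}$.

Let $A$ be an interior point and $P$ a subgradient of $\phi$ at $A$. Laminate $(1-\delta)A$ and $(1+\delta)A$ in equal proportions, with $\delta$ small. By (10) and Lemma 1(a),
$$\phi\Big(A-\delta^2\,\frac{A\xi\otimes A\xi}{A\xi\cdot\xi}\Big)\le\phi(A).$$
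Hence $PA\xi\cdot A\xi\ge0$ for all $\xi$, that is, $P\ge0$. So $\phi$ is non-decreasing in the interior and, by continuity, on $M_s^{\alpha,\beta}$. $\square$

**Corollary 7** Let $n\ge2$, let $\ell$ be a convex gauge, and let $\varphi:\,]0,\infty[\,\to\mathbb R$ be continuous and non-decreasing. Then $\varphi\circ\ell$ is admissible on $M_s^+$ if and only if $\varphi$ is convex. For $n=2$, an isotropic gauge has critical exponent $1$ if and only if it is convex.

*Proof:* Sufficiency follows from Theorem 6 and Corollary 3. For necessity, put $c_i=\lim_{\delta\searrow0}\ell(e_i\otimes e_i+\delta I)$. Subadditivity gives $\sum_ic_i\ge\ell(I)$, so some $c_i$ is positive. By Lemma 1(b), the functions $t\mapsto\varphi(\ell(t\,e_i\otimes e_i+\delta I))$ are convex. So is their limit $\varphi(c_it)$. The last assertion follows from Theorems 5 and 6, with $\varphi(t)=t$. $\square$

Convexity ceases to be necessary as soon as the degree exceeds one. The construction adapts Šverák's two-well example [9] to solenoidal fields; for their rigidity, see [10].

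**Theorem 8** Let $n\ge2$, $p>1$ and $0<\alpha<\beta$. There is an isotropic non-decreasing integrand, homogeneous of degree $p$ and admissible on $M_s^+$, which is not convex on $M_s^{\alpha,\beta}$.

*Proof:* Choose diagonal matrices $P,A_0,A_1$, with positive and strictly decreasing entries, such that $A_0,A_1\in M_s^{\alpha,\beta}$, $P:A_0=P:A_1=1$, and $A_1-A_0$ is invertible. It suffices to take for $A_1$ a suitable small perturbation of an interior point $A_0$.

Let $K$ be the set of all $QA_iQ^t$, with $Q$ orthogonal and $i=0,1$. Then $P:A\le1$ on $K$, with equality only at $A_0$ and $A_1$. Define
$$U(J)=\inf_{r>0,\,A\in K}\{r^p+e(rA,J)\}=c_p\Big(\min_{A\in K}e(A,J)\Big)^{q/2},$$
where $c_p>0$. Let $V$ be the div-quasiconvex envelope of $U$. By Theorem 12, $V$ is homogeneous of degree $q$, and $V(QJ)=V(J)$ for orthogonal $Q$. Set
$$\phi(A)=\max_J\{V(J)-e(A,J)\}.$$
The maximum exists because $q<2$. The function $\phi$ is convex in $A^{-1}$, hence continuous. It is isotropic, non-decreasing and homogeneous of degree $q/(2-q)=p$. It is admissible by Theorem 2(iii). Since $V\le U$, we have $\phi(A_i)\le1$. We shall prove that $\phi(\bar A)>1$ for $\bar A=(A_0+A_1)/2$.

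Put $E=(pP)^{1/2}$. For $A\in K$,
$$r^p+e(rA,J)=2J:E+\big(r^p-pr\,P:A\big)+e(rA,J-rAE).$$
The middle term is at least $1-p$, with equality only for $r=1$ and $A\in\{A_0,A_1\}$. Therefore
$$R(J)=U(J)-2J:E+p-1$$
is non-negative and vanishes only at $A_0E$ and $A_1E$. It is continuous and grows like $|J|^q$.

Let $\bar J=\bar AE$. Suppose there are periodic solenoidal fields $J_k$ with mean $\bar J$ and $\langle R(J_k)\rangle\to0$. Then
$$J_k=\bar J+s_k(A_1-A_0)E+Z_k,\qquad s_k(x)\in\{-\tfrac12,\tfrac12\},\qquad Z_k\to0\text{ in }L^q.$$
Taking means, $\langle s_k\rangle\to0$. Since $(A_1-A_0)E$ is invertible, taking the divergence expresses $\nabla s_k$ linearly in terms of $\operatorname{div}Z_k$. The boundedness of the Riesz transforms then gives $\|s_k-\langle s_k\rangle\|_q\le C\|Z_k\|_q\to0$. This contradicts $|s_k|=1/2$.

By Theorem 12(b), it follows that $V(\bar J)>2\bar J:E+1-p$. Since $\bar J:E=e(\bar A,\bar J)=p$, we conclude that $\phi(\bar A)>1$. $\square$

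The next statement contains [1, Theorem 4] as the case $\tau=0$. For $0\le\tau<1/\beta$ and $A\in M_s^{\alpha,\beta}$, put
$$s_\tau(A)=\operatorname{tr}\big(A(I-\tau A)^{-1}\big),\qquad h_\tau(A)=\frac{s_\tau(A)}{n-1+\tau s_\tau(A)}.$$
The admissibility of $h_\tau$ itself is a form of the classical trace bounds [11, 12], and we prove it with Tartar's quadratic form.

**Theorem 9** Let $n\ge2$, $0\le\tau<1/\beta$, and let $\varphi$ be continuous on $[h_\tau(\alpha I),h_\tau(\beta I)]$. Then $\varphi\circ h_\tau$ is admissible on $M_s^{\alpha,\beta}$ if and only if $\varphi$ is convex and non-decreasing.

*Proof:* Consider
$$V(J)=\frac{2\operatorname{tr}J}{\sqrt{n-1}}+\tau\Big(|J|^2-\frac{(\operatorname{tr}J)^2}{n-1}\Big).$$
The Fourier coefficients of a solenoidal field at non-zero frequencies have rank at most $n-1$, so they satisfy $|\operatorname{tr}\hat J|^2\le(n-1)|\hat J|^2$. Hence $V$ is div-quasiconvex. The minimum of $e(A,J)-\tau|J|^2$ under the constraint $\operatorname{tr}J=t$ is $t^2/s_\tau(A)$. Maximizing in $t$, we find
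$$\max_J\{V(J)-e(A,J)\}=h_\tau(A).$$
Theorem 2 and Corollary 3 give the sufficiency.

For the necessity, fix $a\in\,]\alpha,\beta[$. On the line $x=\tau+(1-\tau y)/a$, which passes through $(1/a,a)$, a direct computation gives
$$h_\tau(\operatorname{diag}(1/x,y,\dots,y))=\frac{a+(n-1)y}{n-1+\tau a}.$$
By Lemma 1(c), $\varphi$ is convex near $h_\tau(aI)$. As $a$ is arbitrary, $\varphi$ is convex.

Any interior value $t$ of $h_\tau$ is attained at a diagonal matrix whose first two entries differ. Exchange these entries, and laminate the two matrices in equal proportions with normal $e_1$. The two entries are replaced by their harmonic and arithmetic means. Since $a\mapsto a/(1-\tau a)$ is convex and strictly increasing, the resulting value $t'$ of $h_\tau$ is less than $t$. Lemma 1(a) gives $\varphi(t')\le\varphi(t)$. By convexity, $\varphi$ is non-decreasing to the right of $t$, and hence everywhere. $\square$

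## 6. Examples

The first four examples are planar.

**1.** Let $\phi(A)=\operatorname{tr}(A^2)+m\det A$, with $m\ge0$. Here $G=x^{-2}+y^2+my/x$, so that $G_{yy}=2$ and
$$\det D^2G=x^{-4}(12+4mxy-m^2).$$
By Theorem 4, $\phi$ is admissible on $M_s^{\alpha,\beta}$ if and only if
$$m^2\le12+4m\,\alpha/\beta.$$
It is convex only for $m\le2$. So, for $2<m\le2\sqrt3$ and any $\alpha<\beta$, the functional $\Phi$ is lower semi-continuous for the H-topology but not for the weak-$*$ topology. This answers the question in [1] with a quadratic polynomial.

**2.** The trace has $p(\ell)=1$. For $\ell=\sqrt{\det A}$, the function $g^p=(y/x)^{p/2}$ has negative Hessian determinant for every $p>0$, so $p(\ell)=\infty$. These are the two cases considered in [1].

**3.** Every intermediate exponent occurs. For $p>1$ and a matrix $A$ with eigenvalues $a\ge b$, define the gauge $\ell_p$ by
$$\ell_p(A)^p=\max_{r>0}\ r^p\Big(1+\frac p2\Big(\frac br-\frac ra\Big)\Big)=\frac{\rho^p}{2}\Big(\frac\rho a+\frac b\rho\Big),\qquad \rho=\frac{a+\sqrt{a^2+(p^2-1)ab}}{p+1}.$$
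This is the maximum of $f$ in (7), for $\gamma=1$ and $u=v=p/2$. Since $\rho\ge b$, both inequalities in (7) are equalities for a suitable $J$ with $r=\rho$. So $\ell_p^p$ is admissible by Theorem 2.

On the segment (4), the corresponding $G$ equals $(x+y)/2$, which is affine and non-constant. No smaller power can be convex there, so $p(\ell_p)=p$. The gauges $\ell_p$ tend to $\frac12\operatorname{tr}A$ as $p\to1$, and to $\sqrt{\det A}$ as $p\to\infty$.

The first inequality in (5) says that every admissible cost in Theorem 4 satisfies $\phi\ge\phi(I)\,\ell_p^p$ on $M_s^{\alpha,\beta}$. This is the counterpart of the extremality of Burkholder's function [5, Theorem 4.2].

**4.** For an isotropic gauge of class $C^2$, the exponent is found by a computation in one variable. Put
$$\theta(w)=\frac{d}{dw}\log\ell(1,e^w),\qquad k=\theta'+\theta(1-\theta)(2\theta-1).$$
Let $w=\log(xy)$, $Z=X+Y$ and $N=\theta Z-X$. The second derivative of $g^p$ in the direction $(xX,yY)$ is
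$$p\,g^p\big[kZ^2-4\theta(1-\theta)ZN+(p+1-2\theta)N^2\big].$$
Thus $p(\ell)=\infty$ if $k$ is negative somewhere. If $k>0$ everywhere, then
$$p(\ell)=\sup_{w\in\mathbb R}\Big\{2\theta-1+\frac{4\theta^2(1-\theta)^2}{k}\Big\}.$$

**5.** In any dimension, $h_\tau$ with $0<\tau<1/\beta$ is smooth, isotropic, non-decreasing and admissible on $M_s^{\alpha,\beta}$. It is not convex, because $h_\tau(aI)=na/(n-1+\tau a)$ is strictly concave in $a$.

## 7. Recall on H-convergence and quasiconvexity

None of the results in this section is new. For homogenization we refer to [11].

**Definition 10** A sequence $A_\varepsilon\in\mathcal M_s^{\alpha,\beta}(\Omega)$ H-converges to $A$ if, for each $f\in H^{-1}(\Omega)$, the solutions $w_\varepsilon,w\in H_0^1(\Omega)$ of $-\operatorname{div}(A_\varepsilon\nabla w_\varepsilon)=f=-\operatorname{div}(A\nabla w)$ satisfy $\nabla w_\varepsilon\rightharpoonup\nabla w$ and $A_\varepsilon\nabla w_\varepsilon\rightharpoonup A\nabla w$ in $L^2$.

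**Theorem 11** (a) If $A$ is periodic with values in $M_s^{\alpha,\beta}$, then $A(x/\varepsilon)$ H-converges to a constant $A^*\in M_s^{\alpha,\beta}$. Every periodic solenoidal $J\in L^2$ satisfies $e(A^*,\langle J\rangle)\le\langle e(A,J)\rangle$. In particular, $A^*\ge\langle A^{-1}\rangle^{-1}$.

(b) The laminate of $A_0$ and $A_1$, in proportions $1-\theta$ and $\theta$ and with normal $\xi$, has homogenized matrix
$$A^*=(1-\theta)A_0+\theta A_1-\theta(1-\theta)\frac{(A_1-A_0)\xi\otimes(A_1-A_0)\xi}{(\theta A_0+(1-\theta)A_1)\xi\cdot\xi}. \tag{10}$$

(c) Let $A_\varepsilon\xrightarrow{H}A$, and let the vector fields $E_\varepsilon$ converge weakly to $E$ in $L^2(\omega)$, with $\omega\subset\Omega$ open. If $\operatorname{curl}E_\varepsilon$ and $\operatorname{div}(A_\varepsilon E_\varepsilon)$ are relatively compact in $H^{-1}_{loc}(\omega)$, then $A_\varepsilon E_\varepsilon\rightharpoonup AE$.

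Part (c) is the usual consequence of the div-curl lemma, applied to both sides of $A_\varepsilon E_\varepsilon\cdot\nabla w_\varepsilon=E_\varepsilon\cdot A_\varepsilon\nabla w_\varepsilon$.

**Theorem 12** [13, Section 3] Let $U:\mathbb R^{n\times n}\to\mathbb R$ be continuous, with $0\le U(J)\le C(1+|J|^2)$.

(a) Let $\omega$ be a ball. Then $U$ is div-quasiconvex if and only if $J\mapsto\int_\omega U(J)$ is sequentially weakly lower semi-continuous on solenoidal fields in $L^2(\omega)$. In particular, the notion is invariant under orthogonal changes of coordinates.

(b) The infimum of $\langle U(J)\rangle$ over smooth periodic solenoidal fields with mean $\bar J$ defines the largest div-quasiconvex function of $\bar J$ below $U$. This envelope is convex along singular directions, and hence continuous.

**Theorem 13** [4] Let $1<q<2$ and $p=q/(2-q)$, and let $\|\cdot\|$ denote the operator norm. Burkholder's function
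$$B(F)=\|F\|^q+p\|F\|^{q-2}\det F,\qquad F\in\mathbb R^{2\times2},$$
satisfies $B(\langle F\rangle)\le\langle B(F)\rangle$ for every smooth periodic gradient field $F$. Consequently, $\lambda_1^q+p\lambda_1^{q-1}\lambda_2$ is div-quasiconvex on $\mathbb R^{2\times2}$.

To see the consequence, note that a rotation by $\pi/2$ turns planar divergence-free fields into gradients, and that exchanging the columns reverses the sign of the determinant. The function in question is thus the maximum of two div-quasiconvex functions.

Since the theorem is recent, we add a proof for the reader's convenience. It uses an obstacle decomposition of the kind introduced for Riesz transforms in [14], and an integral formula from [15].

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$ and write $F\zeta=F_+\zeta+F_-\bar\zeta$. Then $\|F\|=|F_+|+|F_-|$ and $\det F=|F_+|^2-|F_-|^2$. Put $L(F)=\det F$ if $\|F\|\le1$, and $L(F)=2|F_+|-1$ otherwise. One has
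$$B(F)=q(q-1)\int_0^\infty t^{q-1}L(F/t)\,dt,$$
so it suffices to prove the inequality for $L$. From $\det F-(2|F_+|-1)=(1-|F_+|)^2-|F_-|^2$ we get
$$L(F)\ge2|F_+|-1\ \text{ for all }F,\qquad L(F)\ge\det F\ \text{ if }|F_+|\le1. \tag{11}$$

Let $F=Df$ be periodic on the unit cell. If $\|\langle F\rangle\|\ge1$, use the first inequality in (11) and Jensen's inequality. Otherwise $|\langle F_+\rangle|<1$, so the convex functional
$$\big\langle\tfrac12|\nabla w|^2+|w|-\operatorname{Re}(F_+\bar w)\big\rangle$$
is coercive on complex-valued periodic $H^1$ functions. Let $w$ be a minimizer, and let $S$ be the part of the cell where $w\ne0$. The function $\mu=F_++\Delta w$ satisfies $|\mu|\le1$, and $\mu=w/|w|$ on $S$. Thus $w\in H^2$, and $D^2w=0$ a.e. outside $S$.

Testing $-\Delta w=F_+-\mu$ with $w/\sqrt{|w|^2+\delta}$ and letting $\delta\to0$ gives $\int_S|F_+|\ge|S|$. The map $h=f+4\,\partial w/\partial\bar\zeta$ has $(Dh)_+=\mu$, so $\det Dh\le1$. Outside $S$ we have $Dh=F$ and $|F_+|\le1$ a.e. By (11),
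$$\langle L(F)\rangle\ge|S|+\int_{S^c}\det Dh\ge\langle\det Dh\rangle=\det\langle F\rangle=L(\langle F\rangle).\qquad\square$$
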